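\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\begin{document}

\title{A Short Proof of Stability and Balanced Fairness\\ for FCFS Queues with Pooled Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a queue with Poisson arrivals and i.i.d.\ exponential job sizes, in which each server works on the oldest job compatible with it and the rates of the servers working on a job add up.
Bonald and Comte gave the stability condition of this queue and showed that, in steady state, its mean service rates given the number of jobs of each class are those of balanced fairness.
We prove both theorems, together with the product form on which they rest, from one identity that describes the exchange of two neighboring jobs.
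The only outside result we use is the textbook ergodicity criterion for Markov processes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A job submitted to a computer cluster can often run on several servers at once, though seldom on all of them.
Bonald and Comte \cite{BC17} modeled such a cluster as a Markovian queue in which each server takes its compatible jobs in first-come, first-served (FCFS) order.
Their paper contains two theorems.
The first says that the queue is stable exactly when each non-empty set of job classes brings less work than its servers can process.
The second says that the stationary numbers of jobs are distributed as in a Whittle network \cite{S99} whose service rates are the conditional mean service rates of the queue.
These rates are then identified with balanced fairness \cite{BP03}.
We give a simpler proof of both theorems, under the same assumptions.

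The proofs of \cite{BC17} start from three facts imported from the theory of Order Independent (OI) queues \cite{BKK95,K11}:
a product-form stationary measure, also found by Gardner et al.~\cite{G15}, the partial balance equations, and a recursion for the aggregate measure.
Partial balance is the step that requires work.
It is usually verified by an induction on the queue length, of which the most concise versions we know are \cite[Theorem 3.3]{GR20} and \cite[Theorem 1]{CD21}.

Stability then takes a separate argument.
In \cite{BC17}, it involves a multinomial lower bound and, as in \cite{BP03}, a comparison lemma applied to an auxiliary balance function.
The shortest alternative we know sorts the states by the order in which the classes first appear, and sums a geometric series between successive first appearances \cite{AW12,MBM21,CBL22}.
The recursions of \cite{SV15,BCM17} are closely related.
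This method yields the exact normalization constant, which is more than stability requires.
It relies on the fact that the total service rate depends only on the set of classes present.

Our first simplification concerns partial balance.
Exchanging two neighboring jobs changes at most one denominator of the product form.
The partial balance sum therefore telescopes as it stands, and the computation of the induction step disappears.

Our second simplification is to deduce stability from the flow identity behind the second theorem, which holds whether or not the queue is stable.
Under the stability condition, whatever the numbers of jobs in a non-empty queue, some class is served on average faster than it arrives.
This pigeonhole remark gives the geometric decay of the stationary measure.
The two theorems thus share one proof, which needs no balance function, no comparison lemma and no decomposition of the states by first appearances.

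The theorems below are known, and we claim only these simplifications.
Two steps are kept from \cite{BC17}: the summation of partial balance over the orderings of the jobs (see \cite{CM25} for general quasi-reversible systems), and the restriction to an overloaded set of classes to prove instability.
Our geometric bound is the one that their comparison lemma would give for static service rates proportional to the arrival rates.
We also note that the second theorem has an analogue in cooperative game theory, namely Feldman's representation of the proportional value as a mean marginal contribution \cite{F02}.

Section \ref{sec:model} describes the queue and establishes its stationary measure and stability condition.
Section \ref{sec:whittle} makes the connection with Whittle networks and balanced fairness, which completes the proof.
Section \ref{sec:ext} shows that the same argument covers OI queues and pass-and-swap queues.
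We conclude in Section \ref{sec:ccl}.

\section{The multi-server queue}
\label{sec:model}

There are $N$ classes of jobs and $S$ servers.
Server $s$ has capacity $\mu_s>0$.
Jobs of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and may use a non-empty set ${\cal S}_i$ of servers.
Job sizes are exponential with unit mean, and all sizes and arrival processes are independent.
Each server works on the oldest job that may use it, and a job is served at the total capacity of the servers working on it.
For a set $A$ of classes, let
$$
\lambda(A)=\sum_{i\in A}\lambda_i,
\qquad
\mu(A)=\sum_{s\in\bigcup_{i\in A}{\cal S}_i}\mu_s.
$$

The state is the word $c=c_1\cdots c_n$ that lists the classes of the jobs present, oldest first.
We write $\emptyset$ for the empty word, $uv$ for the concatenation of the words $u$ and $v$, and $\mu(c)=\mu(\{c_1,\ldots,c_n\})$ for the total service rate in state $c$.
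In particular, $\mu(\emptyset)=0$.
A job gets those of its servers that no older job may use, so the transitions are
$$
c\to ci \quad\text{at rate } \lambda_i,
\qquad\qquad
uiv\to uv \quad\text{at rate } \mu(ui)-\mu(u),
$$
for all words $c,u,v$ and classes $i$, where the rates of identical transitions are added.
This Markov process has bounded rates and is therefore non-explosive.
It is irreducible because the oldest job is always served at a positive rate.
The queue is called stable if the process is ergodic.

We use the following standard criterion \cite[Sections 3.5 and 3.6]{N97}.
Suppose that the balance equations of an irreducible, non-explosive Markov process on a countable set have a positive solution $w$.
Then the process is ergodic if and only if $Z=\sum_c w(c)$ is finite, in which case its stationary distribution is $\pi=w/Z$.

\paragraph{Stationary measure}

Following \cite{BKK95,G15}, give each state the weight
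\begin{equation}
  \label{eq:w}
  w(c)=\prod_{k=1}^n\frac{\lambda_{c_k}}{\mu(c_1\cdots c_k)},
\end{equation}
so that $w(\emptyset)=1$ and
\begin{equation}
  \label{eq:tail}
  w(ci)\,\mu(ci)=\lambda_i\,w(c).
\end{equation}
Since $\mu$ ignores the order of the letters, the products $w(uijv)$ and $w(ujiv)$ differ only in that the first has the denominator $\mu(ui)$ where the second has $\mu(uj)$.
This is the \emph{exchange identity}: for all words $u,v$ and classes $i,j$,
\begin{equation}
  \label{eq:swap}
  w(uijv)\,\mu(ui)=w(ujiv)\,\mu(uj).
\end{equation}

\begin{lemma}
  \label{lem:partial}
  For each state $c$ and class $i$,
  \begin{equation}
    \label{eq:partial}
    \sum_{(u,v):\,uv=c}\Big(w(uiv)\,\mu(ui)-w(uiv)\,\mu(u)\Big)=\lambda_i\,w(c).
  \end{equation}
\end{lemma}

\begin{proof}
  Order the differences by the length of $u$.
  By \eqref{eq:swap}, the first term of each difference cancels the second term of the next one.
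  What remains is $w(ci)\mu(ci)-w(ic)\mu(\emptyset)$, which equals $\lambda_iw(c)$ by \eqref{eq:tail}.
\end{proof}

Equation \eqref{eq:partial} equates the flow into a state by class-$i$ departures with the flow out of it by class-$i$ arrivals.
This is the partial balance property that makes the stable queue quasi-reversible \cite[Section 3.2]{kelly}.
Equation \eqref{eq:tail} equates the flow out of a non-empty state by departures with the flow into it by arrivals, and both of these flows vanish for the empty state.
Hence $w$ solves the balance equations, and the queue is stable if and only if $Z<\infty$.

\paragraph{Aggregate state}

Let $|c|\in\N^N$ count the jobs of each class in $c$.
Let $\mu_i(c)$ be the total service rate of class $i$ in state $c$.
All of it goes to the oldest class-$i$ job, since $\mu(ui)=\mu(u)$ when $i$ occurs in $u$.
For $x\in\N^N$, let $A(x)=\{i:x_i>0\}$ and define
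\begin{equation}
  \label{eq:def}
  W(x)=\sum_{c:|c|=x}w(c),
  \qquad
  \phi_i(x)=\sum_{c:|c|=x}\frac{w(c)}{W(x)}\,\mu_i(c).
\end{equation}
These are finite sums, so stability is not needed here.
Averaging the equality $\sum_{i\in A(x)}\mu_i(c)=\mu(A(x))$ over the states $c$ with $|c|=x$ gives
\begin{equation}
  \label{eq:total}
  \sum_{i\in A(x)}\phi_i(x)=\mu(A(x)).
\end{equation}
Now take $i\in A(x)$ and sum \eqref{eq:partial} over the states $c$ with $|c|=x-e_i$, where $e_i$ is the $i$-th unit vector.
On the left, each class-$i$ job of each word with counts $x$ appears once, and contributes its service rate times the weight of the word.
We get the \emph{flow identity}
\begin{equation}
  \label{eq:flow}
  W(x)\,\phi_i(x)=\lambda_i\,W(x-e_i),\qquad i\in A(x).
\end{equation}

\paragraph{Stability condition}

The next statement is \cite[Theorem 1]{BC17}.

\begin{theo}
  \label{theo:stability}
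  A necessary and sufficient condition for the stability of the multi-server queue is that $\lambda(A)<\mu(A)$ for every non-empty set $A$ of classes.
\end{theo}

\begin{proof}
  Let $\rho=\max_{A\ne\emptyset}\lambda(A)/\mu(A)$, so that the condition reads $\rho<1$.
  It suffices to show that
  \begin{equation}
    \label{eq:bounds}
    \sum_{n\ge0}\rho^n\;\le\; Z\;\le\;\Big(\sum_{n\ge0}\rho^n\Big)^N.
  \end{equation}
  Let $A$ attain the maximum.
  For a word with letters in $A$, each denominator in \eqref{eq:w} is at most $\mu(A)$.
  The words of length $n$ with letters in $A$ thus have total weight at least $\lambda(A)^n/\mu(A)^n=\rho^n$, whence the lower bound.

  For $x\ne0$, the sum \eqref{eq:total} is at least $\sum_{i\in A(x)}\lambda_i/\rho$, so that $\phi_i(x)\ge\lambda_i/\rho$ for some $i\in A(x)$.
  For this class, \eqref{eq:flow} gives $W(x)\le\rho\,W(x-e_i)$.
  Iterating down to $W(0)=1$ yields $W(x)\le\rho^{x_1+\cdots+x_N}$, and the upper bound follows by summing over $x$.
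\end{proof}

\section{Average service rates}
\label{sec:whittle}

In this section the queue is stable.
Its state has stationary distribution $\pi=w/Z$, and its aggregate state has stationary distribution $\bar\pi=W/Z$.

\paragraph{Whittle network}

Take $N$ processor-sharing queues with independent Poisson arrivals and independent exponential job sizes of unit mean, each job leaving after its service.
When the vector of queue lengths is $x$, queue $i$ works at a rate $\phi_i(x)$, which is positive for $x_i>0$ and zero otherwise.
This system is a Whittle network if
\begin{equation}
  \label{eq:bal}
  \phi_i(x)\,\phi_j(x-e_i)=\phi_j(x)\,\phi_i(x-e_j)
\end{equation}
for all $x$ and all distinct $i,j\in A(x)$.
The next statement is \cite[Theorem 2]{BC17}.

\begin{theo}
  \label{theo:average}
  If the multi-server queue is stable, then the arrival rates $\lambda_1,\ldots,\lambda_N$ and the service rates
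  $$
  \phi_i(x)=\sum_{c:|c|=x}\frac{\pi(c)}{\bar\pi(x)}\,\mu_i(c)
  $$
  define a Whittle network, whose stationary distribution is $\bar\pi$.
\end{theo}

\begin{proof}
  These are the rates of \eqref{eq:def}.
  They are bounded, they vanish for $x_i=0$, and they are positive for $x_i>0$ by \eqref{eq:flow}.
  The network state is thus irreducible and non-explosive.
  By \eqref{eq:flow} again, both sides of \eqref{eq:bal} equal $\lambda_i\lambda_jW(x-e_i-e_j)/W(x)$.
  Finally, \eqref{eq:flow} divided by $Z$ is the detailed balance equation of the network for the distribution $\bar\pi$.
\end{proof}

\paragraph{Balanced fairness}

For this system, balanced fairness \cite{BP03,BC17} serves each class $i\in A(x)$ at rate $\Phi(x-e_i)/\Phi(x)$, where $\Phi$ is determined by $\Phi(0)=1$ and
\begin{equation}
  \label{eq:Phi}
  \mu(A(x))\,\Phi(x)=\sum_{i\in A(x)}\Phi(x-e_i),\qquad x\neq0.
\end{equation}
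This recursion is an input to the proofs of \cite{BC17}. Here it is a consequence.

\begin{coro}
  The rates $\phi_i(x)$ are those of balanced fairness.
  They satisfy $\sum_{i\in A}\phi_i(x)\le\mu(A)$ for every set $A$ of classes, with equality for $A=A(x)$.
\end{coro}

\begin{proof}
  Let $\Phi(x)=W(x)/\prod_i\lambda_i^{x_i}$, so that $\Phi(0)=1$.
  Then \eqref{eq:flow} reads $\phi_i(x)=\Phi(x-e_i)/\Phi(x)$, and the equality \eqref{eq:total} becomes \eqref{eq:Phi}.
  The classes in $A$ only use servers of $\bigcup_{i\in A}{\cal S}_i$, so $\sum_{i\in A}\mu_i(c)\le\mu(A)$ for every $c$.
  Averaging gives the inequality.
\end{proof}

\section{Order Independent and pass-and-swap queues}
\label{sec:ext}

The proof of the theorems of \cite{BC17} is now complete.
We add that it carries over to two more general models.

\paragraph{Order Independent queues}

Let $\mu:\N^N\to\R_+$ be any non-decreasing function that vanishes at $0$ and nowhere else, and set $\mu(c)=\mu(|c|)$.
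The transitions of Section \ref{sec:model} then define an OI queue, in the form used in \cite{BC17,CD21}.
For a non-empty set $A$ of classes, let $e_A=\sum_{i\in A}e_i$ and $\bar\mu(A)=\lim_{m\to\infty}\mu(me_A)$, which may be infinite.

\paragraph{Pass-and-swap queues}

Comte and Dorsman \cite{CD21} equip the OI queue with an undirected graph on the classes, loops allowed.
A job that completes service takes the place of the first job behind it whose class is adjacent to its own.
The displaced job does the same, and so on, until some job finds no place to take and leaves.
The graph with no edges gives back the OI queue.
The following result is due to \cite{CD21}.
The appendix derives it from the exchange identity and the pigeonhole argument.

\begin{theo}
  \label{theo:ps}
  In a pass-and-swap queue with positive arrival rates and a rate function $\mu$ as above, the weights \eqref{eq:w} solve the balance equations, and the flow into any state $c$ by class-$i$ departures is $\lambda_iw(c)$.
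  The queue is stable if and only if $\lambda(A)<\bar\mu(A)$ for every non-empty set $A$ of classes.
\end{theo}

\section{Conclusion}
\label{sec:ccl}

We have obtained both theorems of Bonald and Comte from the exchange identity \eqref{eq:swap}.
Summed over the positions of one job, it gives partial balance.
Summed further over the orderings of the other jobs, it gives the flow identity \eqref{eq:flow}, which is the detailed balance equation of the Whittle network and also bounds the normalization constant.

Like these theorems, our proof concerns exponential job sizes.
It does not address the approximate insensitivity of the scheduling algorithm of \cite{BC17}, which is assessed there by simulation.
It would be interesting to know whether the exchange identity also shortens the analysis of closed networks, for which an equivalence between pass-and-swap queues and Whittle networks was recently established \cite{CDG26}.

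\appendix

\section*{Appendix}

This appendix contains the proof of Theorem \ref{theo:ps}.
It is not used for Theorems \ref{theo:stability} and \ref{theo:average}.
The state process is irreducible as before.
It is non-explosive because the number of departures up to any time is at most the initial number of jobs plus the number of arrivals.

\paragraph{Partial balance}

Fix a word $c$ of length $n$ and a class $i$.
For $k=1,\ldots,n$, let $\tau_k$ act on the words of length $n+1$ as follows:
it does nothing if the letters in positions $k$ and $k+1$ are adjacent in the graph, and exchanges them otherwise.
This is an involution because the graph is undirected.
Such involutions are the usual way to factor the promotion operator of combinatorics \cite{S09}; see \cite{AKS14} for product-form Markov chains built from them.

A service completion in position $k$ amounts to applying $\tau_k,\tau_{k+1},\ldots,\tau_n$ in this order and then removing the last letter.
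Indeed, at each step the moving job either passes the next job, or stops and sets that job in motion.
Let $d^{n+1}=ci$ and $d^k=\tau_k(d^{k+1})$ for $k=n,\ldots,1$.
Then $d^k$ is the only state in which a completion in position $k$ causes a class-$i$ departure and leads to $c$.
The flow into $c$ by class-$i$ departures is therefore
$$
\sum_{k=1}^{n+1}\Big(w(d^k)\,\mu(d^k_1\cdots d^k_k)-w(d^k)\,\mu(d^k_1\cdots d^k_{k-1})\Big).
$$
Identities \eqref{eq:tail} and \eqref{eq:swap} still hold, and the latter shows that $w(d)\mu(d_1\cdots d_k)$ is invariant under $\tau_k$.
The sum thus telescopes to $w(ci)\mu(ci)=\lambda_iw(c)$.
Together with \eqref{eq:tail}, this gives the balance equations, so stability is again equivalent to $Z<\infty$.

Define $W$ and $\phi_i$ by \eqref{eq:def}, where $\mu_i(c)$ now denotes the rate of class-$i$ departures in state $c$.
Then \eqref{eq:flow} follows by the same summation as before, and $\sum_{i\in A(x)}\phi_i(x)=\mu(x)$.

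\paragraph{Necessary condition}

Suppose that $\lambda(A)\ge\bar\mu(A)$ for some non-empty $A$.
Every word $c$ with letters in $A$ has $\mu(c)\le\bar\mu(A)\le\lambda(A)$.
For each $n$, the words of length $n$ with letters in $A$ then have total weight at least $1$, so $Z=\infty$.

\paragraph{Sufficient condition}

Suppose that the condition holds, and choose $m\ge1$ such that $\lambda(A)<\mu(me_A)$ for all non-empty $A$.
Let $\Lambda=\sum_i\lambda_i$.
For $r\in(0,1)$ close enough to $1$ and $K$ large enough,
$$
\frac{\Lambda}{K}\le\min_i\mu(e_i)
\qquad\text{and}\qquad
\frac{\lambda(A)}{r}+\frac{\Lambda}{K}\le\mu(me_A)\quad\text{for all } A\neq\emptyset.
$$
Set $r_k=K$ for $1\le k<m$ and $r_k=r$ for $k\ge m$.
Given $x\ne0$, let $B=\{i:x_i\ge m\}$.
By the monotonicity of $\mu$, using the first inequality above if $B$ is empty and the second otherwise,
$$
\sum_{i\in A(x)}\frac{\lambda_i}{r_{x_i}}
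\le\frac{\lambda(B)}{r}+\frac{\Lambda}{K}
\le\mu(x)
=\sum_{i\in A(x)}\phi_i(x).
$$
Hence $\phi_i(x)\ge\lambda_i/r_{x_i}$ for some $i\in A(x)$, and $W(x)\le r_{x_i}W(x-e_i)$ by \eqref{eq:flow}.
Iterating gives $W(x)\le\prod_{i=1}^N r_1\cdots r_{x_i}$.
Since $r_k=r<1$ for $k\ge m$, we obtain
$$
Z\le\Big(\sum_{k\ge0}r_1\cdots r_k\Big)^N<\infty.
$$
This proves Theorem \ref{theo:ps}.

\end{document}
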